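# Efficient drift estimation for Langevin equations driven by a general Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhou studied Gaussian noises whose covariance density differs from that of a fractional Brownian motion of index $\beta$ by a term $\Psi(t,s)=O((ts)^{\beta-1})$. We find the exact local asymptotic minimax risk for the drift of a scalar Langevin equation driven by such a noise when $\Psi$ is unknown. The efficient information is the part of the Fisher information carried by the Wiener chaoses of order $q>1/(2-2\beta)$. It therefore loses one chaos at each of the Breuer–Major thresholds $\beta=\frac34,\frac56,\frac78,\dots$. For every non-affine drift, including double wells, it stays positive for all $\beta<1$, and we construct an estimator that attains it. The Ornstein–Uhlenbeck process is the only exception: for $\beta>\frac34$ its minimax error is of order $T^{2\beta-2}$. No information is lost when $\Psi$ is smooth, as it is for the sub-fractional and bi-fractional Brownian motions.

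## 1. Introduction

We study the estimation of $\theta\in\Theta\subset\mathbb R^k$ from one continuously observed path of the equation
$$dX_t=-\theta\cdot b(X_t)\,dt+dG_t,\qquad X_0=0,\quad t\in[0,T].\tag{1.1}$$
Here $G$ is a centered Gaussian process whose covariance is only approximately known. The choice $b(x)=x$ gives the Ornstein–Uhlenbeck (OU) process.

When $G$ is a fractional Brownian motion (fBm), the maximum likelihood estimator of the OU drift was studied in [11], and the least squares estimator in [10]. For contractive nonlinear drifts, Liu, Nualart and Tindel [14] proved local asymptotic normality and computed the Fisher information. Consistent estimators for nonlinear drifts are given in [16].

Noises with non-stationary increments were considered in [6]. Chen and Zhou [5] then treated a whole class of them, defined by a pointwise bound on the deviation $\Psi$ of the covariance density from that of fBm. Their second moment estimator of the OU drift does not use $\Psi$. It is asymptotically normal for $\frac12<\beta<\frac34$, with a variance that diverges as $\beta\uparrow\frac34$. See [4] for later developments.

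These results concern particular estimators. We ask what the best estimator can achieve on this class, and whether the barrier at $\frac34$ is intrinsic.

Fix $\beta\in[\frac12,1)$ and put $d=\beta-\frac12$. Let $W$ be a two-sided Brownian motion, and let
$$B_t=\frac1{\Gamma(1+d)}\int_{\mathbb R}\big[(t-s)_+^d-(-s)_+^d\big]dW_s$$
be the associated fBm, with $B=W$ if $d=0$. Fix also $\alpha\in(0,\frac12)$.

**HYPOTHESIS 1.1.** *The process $G$ is continuous, centered and Gaussian, and*
$$\mathbb E[G_tG_s]=\mathbb E[B_tB_s]+\int_0^t\!\!\int_0^s\Psi(x,y)\,dy\,dx,\qquad|\Psi(t,s)|\le L(ts)^{-\alpha}.$$
*The class of such noises is denoted by $\mathcal G_L$.*

For $\beta>\frac12$ and $\alpha=1-\beta$, this is the hypothesis of [5], in integrated form and after rescaling. As there, $\beta$ and the scale of $B$ are known.

**HYPOTHESIS 1.2.** *The set $\Theta$ is open, $b\in C^1(\mathbb R;\mathbb R^k)$, and $b'$ has polynomial growth. The functions $1,b_1,\dots,b_k$ are linearly independent. For each compact $K\subset\Theta$ there are $c,x_0>0$ such that $\theta\cdot b'(x)\ge c$ for $\theta\in K$ and $|x|\ge x_0$.*

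Both hypotheses are assumed throughout. The equation driven by $B$ has a stationary solution $Y^\theta$ adapted to $W$ (Lemma 2.1). Let
$$\mathsf Dg(t)=\frac d{\Gamma(1-d)}\int_0^\infty\frac{g(t)-g(t-s)}{s^{1+d}}\,ds,$$
with $\mathsf Dg=g$ if $d=0$, and put $u^\theta=\mathsf D[b(Y^\theta)]$. Write $\Pi_q$ for the projection on the $q$th Wiener chaos of $W$, and define
$$J_n(\theta)=\sum_{q\ge n}\mathbb E\big[(\Pi_{q-1}u_0^\theta)(\Pi_{q-1}u_0^\theta)^\top\big],\qquad n\ge1.$$
The score of the stationary fBm model is $-\int u^\theta dW$, so $J_n$ is the information in its chaoses of order at least $n$. The matrix $J_1$ is the full Fisher information, as in [14]. If $d>0$, then $u^\theta$ is centered and $J_1=J_2$. Set
$$m=\Big\lfloor\frac1{2\alpha}\Big\rfloor+1\ge2,\qquad\Theta_n=\{\theta\in\Theta:J_n(\theta)\text{ is positive definite}\}.$$

**Theorem 1.3.** *We have $\Theta_2=\Theta$. For $n\ge3$, $\theta\in\Theta_n$ if and only if the function $\theta\cdot b$ is not affine.*

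Uniform convergence in law is understood in the bounded Lipschitz metric.

**Theorem 1.4.** *There is an estimator $\hat\theta_T$, depending neither on $\Psi$ nor on $L$, such that*
$$\sqrt T(\hat\theta_T-\theta)\xrightarrow{law}\mathcal N(0,J_m(\theta)^{-1}).$$
*For every $L$, the convergence is uniform over $G\in\mathcal G_L$ and over $\theta$ in compact subsets of $\Theta_m$.*

The main result is that this variance cannot be improved. Let $\ell:\mathbb R^k\to[0,\infty)$ be bounded, continuous and even, with convex sublevel sets. Taking the infimum over all estimators $\theta_T^*$, define
$$\mathcal R(\theta,L)=\lim_{\rho\to\infty}\liminf_{T\to\infty}\ \inf_{\theta^*_T}\ \sup_{|\vartheta-\theta|\le\rho/\sqrt T,\ G\in\mathcal G_L}\mathbb E_{\vartheta,G}\,\ell\big(\sqrt T(\theta_T^*-\vartheta)\big).$$

**Theorem 1.5.** *Let $\theta\in\Theta_m$. If $\frac1{2\alpha}$ is not an integer, then for every $L>0$,*
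$$\mathcal R(\theta,L)=\mathbb E\,\ell\big(\mathcal N(0,J_m(\theta)^{-1})\big).$$
*If $\frac1{2\alpha}$ is an integer, the same formula holds for $\sup_L\mathcal R(\theta,L)$.*

For the class of [5], where $L$ is arbitrary, this gives:

| $\beta$ | $(\frac12,\frac34)$ | $[\frac34,\frac56)$ | $[\frac56,\frac78)$ | $\cdots$ |
|---|---|---|---|---|
| efficient information | $J_2$ (no loss) | $J_3$ | $J_4$ | $\cdots$ |

For the OU process the whole score lies in the second chaos, and the rate itself changes.

**Theorem 1.6.** *Let $b(x)=x$, $\Theta=(0,\infty)$, $\beta>\frac12$ and $\alpha=1-\beta$.*

*(i) If $\beta<\frac34$, the efficient variance is $2\theta$.*

*(ii) If $\beta\ge\frac34$, the minimax error is of order $T^{2\beta-2}$. More precisely, for each compact $K\subset\Theta$, some estimator has error $O_P(T^{2\beta-2})$ uniformly on $K\times\mathcal G_L$. Conversely, given $\theta,L>0$, there is $c>0$ with the following property. For each $T\ge1$ and some $G\in\mathcal G_L$, the pairs $(\theta,B)$ and $(\theta+cT^{2\beta-2},G)$ give the same law to $(X_t)_{t\le T}$.*

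The loss comes from rapidly varying perturbations. For $\beta>\frac12$ and $\alpha=1-\beta$, let $\mathcal G_L^{\rm sm}\subset\mathcal G_L$ consist of the noises for which the following derivatives are continuous on $(0,\infty)^2$ and satisfy
$$|t^is^j\partial_t^i\partial_s^j\Psi(t,s)|\le L(ts)^{\beta-1},\qquad i,j\in\{0,1\}.\tag{1.2}$$

**Theorem 1.7.** *For every $\beta\in(\frac12,1)$ and $L>0$, Theorem 1.4 and the formula of Theorem 1.5 hold on $\mathcal G_L^{\rm sm}$, with $J_1$ and $\Theta$ in place of $J_m$ and $\Theta_m$.*

**Example 1.8.** The drift $-\theta_1x-\theta_2x^3$, with $\theta_1\in\mathbb R$ and $\theta_2>0$, satisfies Hypothesis 1.2. Both parameters can be estimated at rate $\sqrt T$ for all $\beta$ and $\alpha$. Since $J_n>0$ and $J_n\to0$, the information decreases at infinitely many of the thresholds $\alpha=\frac1{2q}$.

**Example 1.9.** For the sub-fractional Brownian motion, $\Psi$ is a multiple of $(t+s)^{2\beta-2}$. For the bi-fractional Brownian motion with $\beta=HK$, it is a multiple of $(t^{2H}+s^{2H})^{K-2}(ts)^{2H-1}$. Both satisfy (1.2), by the inequality $x+y\ge2\sqrt{xy}$. With these noises the OU drift can thus be estimated with asymptotic variance $2\theta$ for every $\beta\in(\frac12,1)$.

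**Remark 1.10.** A perturbation in $\mathcal G_L$ moves an average of Hermite polynomials of degree $q$ by about $T^{-q\alpha}$ at most. This explains Theorem 1.4. Theorem 1.5 is less expected, because the score of a Gaussian covariance parameter always lies in the second chaos. We show that mixtures over rank-one perturbations $\Psi$ imitate scores in every chaos of order below $m$.

Several tools have earlier sources.

- Projecting out higher-order nuisance scores goes back to Waterman and Lindsay [19] and the work cited there. It underlies higher-order Neyman orthogonality [1, 15]. The variance cost of second-order orthogonal moments is studied in [7]. Theorem 1.5 is a bound over all estimators.
- Lemma 4.2 adapts the moment method of Breuer and Major [2].
- Moment-matching priors were used for lower bounds in [3, 12].

## 2. Preliminary

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\mathcal F_t$ for the $\sigma$-field of the increments of $W$ before time $t$. Constants do not depend on $T$. They are uniform over $G\in\mathcal G_L$ and locally uniform in $\theta$.

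Let $\mathsf Ig(t)=\Gamma(d)^{-1}\int_{-\infty}^t(t-s)^{d-1}g(s)ds$, with $\mathsf Ig=g$ if $d=0$. The adjoint of $\mathsf D$ acts on step functions by
$$\mathsf D^*\mathbf 1_{[0,t]}(s)=\frac{(t-s)_+^{-d}-(-s)_+^{-d}}{\Gamma(1-d)}.$$
We use the following standard facts [17, 18].

**(F1)** Let $g\in L^2_{\rm loc}$ vanish on $(-\infty,0)$. Adding $\int_0^\cdot g$ to $W$ adds $\int_0^\cdot\mathsf Ig$ to $B$. If $g$ is piecewise locally Hölder of order greater than $d$, then $\mathsf Dg\in L^2_{\rm loc}$ and $\mathsf I\mathsf Dg=g$. If it also has compact support, then $\mathsf Dg\in L^2$.

**(F2)** Let $e$ be a step function and $\phi=\mathsf D^*e$. Then $\phi\in L^1\cap L^2$, it vanishes to the right of the support of $e$, and $\phi(s)=O(|s|^{-1-d})$ as $s\to-\infty$. Moreover $B(\phi)=W(e)$, and $\int\phi g=\int e\,\mathsf Dg$ for Hölder $g$ as in (F1). If $d>0$, then $\int\phi=0$.

**(F3)** $\|B(\phi)\|_2\le C\|\phi\|_{L^{1/\beta}(\mathbb R)}$.

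**(F4)** Given $\mathcal F_0$, the law of $B|_{[0,t]}$ has full support in $C_0[0,t]$, the continuous paths starting at zero. This follows from (F1) and the Cameron–Martin theorem.

Put $A=\theta\cdot b$, so that $A'\ge-C_0$ for some $C_0>0$. For a continuous input $\omega$, let $\Phi^\theta_{s,t}(x,\omega)$ solve $dX=-A(X)dt+d\omega$ with $X_s=x$. It is increasing in $x$ and continuous in $(\theta,x,\omega)$.

After decreasing $c$, we have $xA(x)\ge cx^2$ outside a bounded interval. Integrating $d(e^{ct}X_t)$ from the last visit to that interval, or from $s$ if there is none, gives
$$|\Phi_{s,t}(x,\omega)|\le C+e^{-c(t-s)}|x|+\sup_{s\le r\le t}\Big|\int_r^te^{-c(t-y)}d\omega_y\Big|.\tag{2.1}$$
The supremum is at most $C\sum_{j\ge0}e^{-cj}\operatorname{osc}_{[t-j-1,t-j]}\omega$. Noises defined on $[0,\infty)$ are extended by zero.

Every $G\in\mathcal G_L$ satisfies
$$\mathbb E|G_t-G_s|^2\le C|t-s|\qquad(|t-s|\le1).\tag{2.2}$$
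A centered Gaussian noise with this property is locally Hölder of every order below $\frac12$. Its oscillations on unit intervals have bounded moments. Put $U=\mathsf D[b(X)\mathbf 1_{[0,\infty)}]$. Then (2.1) and (1.1) give, for all $p<\infty$,
$$\|X_t\|_p\le C,\qquad\|b(X_t)-b(X_s)\|_p\le C(1\wedge|t-s|^{1/2}),\qquad\|U_t\|_p\le C(1+t^{-d}).\tag{2.3}$$

The next lemma is a form of synchronization by noise [8]. To cover our drifts, we prove it by a coupling in the spirit of [9].

**Lemma 2.1.** *There is a stationary adapted solution $Y=Y^\theta$ driven by $B$ such that $\Phi_{s,t}(x,B)\to Y_t$ a.s. as $s\to-\infty$, for every $x$. It satisfies the first two bounds in (2.3), and $Y_0$ has full support.*

*Proof.* Define
$$Y_t^+=\sup_x\limsup_{s\to-\infty}\Phi_{s,t}(x,B),\qquad Y_t^-=\inf_x\liminf_{s\to-\infty}\Phi_{s,t}(x,B).$$
By (2.1) and monotonicity, these are stationary adapted solutions with the stated moment bounds. Every continuous path solves the equation for some input, so (F4) gives full support. It remains to prove $Y^+=Y^-$.

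The gap $g=Y^+-Y^-\ge0$ satisfies $g'\le C_0g$. It satisfies $g'\le-cg$ while $Y^->x_0$. By (F4), given $\mathcal F_0$, there is positive probability that $Y^->x_0$ throughout any prescribed interval $[1,n]$. Hence $P(g_0\le\epsilon)>0$ for all $\epsilon>0$. By ergodicity, $\tau=\min\{n\in\mathbb N:g_n\le\epsilon\}$ is finite a.s.

Add $(C_0+1)\epsilon\int_0^\cdot\mathsf D\mathbf 1_{[\tau,\tau+1]}$ to $W$. By Girsanov's theorem and Pinsker's inequality, this changes its law by at most $C\epsilon$ in total variation. By (F1), the lower solution receives the extra drift $(C_0+1)\epsilon$ on $[\tau,\tau+1]$. Its distance to the original $Y^+$ then decreases at speed at least $\epsilon$ until it vanishes. So it is at least $Y^+$ from time $\tau+1$ on, and
$$\mathbb E\arctan Y_t^-\ge\mathbb E\arctan Y_t^+-C\epsilon-\pi P(\tau+1>t).$$
Let $t\to\infty$ and then $\epsilon\to0$. Since $Y^-\le Y^+$, the two solutions coincide. ∎

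**Lemma 2.2.** *Let $\theta_n\to\theta\in\Theta$ and $t_n\to\infty$. Let $X^n$ solve (1.1) with parameter $\theta_n$ and a centered Gaussian noise $G^n$ that satisfies (2.2) uniformly in $n$. Suppose that $G^n_{t_n+\cdot}-G^n_{t_n}\to B$ locally uniformly in probability. Then $U^n_{t_n+t}\to u_t^\theta$ in every $L^p$, for each $t$. Moreover, $\theta\mapsto u_0^\theta$ is continuous in $L^2$.*

*Proof.* Fix $s<t$ and $x>0$. On the event $|X^n_{t_n+s}|\le x$, the value $X^n_{t_n+t}$ lies between the solutions started from $\pm x$ at time $t_n+s$. These converge in probability to $\Phi^\theta_{s,t}(\pm x,B)$.

Let $s\to-\infty$ and then $x\to\infty$. Lemma 2.1 and (2.3) give $X^n_{t_n+t}\to Y_t^\theta$ in every $L^p$. By (2.3), dominated convergence applies to the integral defining $\mathsf D$. The same argument applied to $Y^{\theta_n}$ proves the last claim. ∎

In particular, $J_n$ is continuous and $\Theta_n$ is open.

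A *frame* is a vector $e=(e_1,\dots,e_r)^\top$ of orthonormal step functions supported in an interval $[0,\Delta]$. We write $t_j=(j-1)\Delta$ and $e^j=e(\cdot-t_j)$, and put
$$w=W(e),\qquad S^\theta=\Delta^{-1/2}\int_0^\Delta u_t^\theta\,dW_t,\qquad M^\theta=\int_0^\Delta e(t)(u_t^\theta)^\top dt.$$
The vector $\sum_{q\ge n}\Pi_qS^\theta$ has covariance $J_n(\theta)$. Conditioning on $w$ commutes with every $\Pi_q$. For a polynomial $p$, the duality between the Malliavin derivative and the Itô integral gives
$$\mathbb E[\nabla p(w)M^\theta]=\sqrt\Delta\,\mathbb E[p(w)(S^\theta)^\top],\tag{2.4}$$
where gradients are row vectors.

**Lemma 2.3.** *For every compact $K\subset\Theta$ and $\epsilon>0$, there is a frame such that $\|S^\theta-\mathbb E[S^\theta|w]\|_2\le\epsilon$ on $K$. If $d>0$, it can be chosen with $\int e=0$.*

*Proof.* For each $\Delta$, the map $u_0\mapsto S$ is an isometry on $L^2(\mathcal F_0)$, where $u_t$ is the time shift of $u_0$. The set $\{u_0^\theta:\theta\in K\}$ is compact. It therefore suffices to treat finitely many $u_0$, each a multiple integral of some order $q-1$ with a bounded, compactly supported kernel. If $d>0$, we may take $q\ge2$.

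Then $S$ is a $q$-fold integral whose kernel is bounded by $C\Delta^{-1/2}$ and supported in
$$\{s\in[-C,\Delta]^q:\max|s_i-s_j|\le C\}.$$
The part of the kernel outside $[0,\Delta]^q$ has squared norm $O(1/\Delta)$. If $q\ge2$, averaging the remaining part over any one variable in $[0,\Delta]$ also gives squared norm $O(1/\Delta)$.

So for large $\Delta$ the kernel is close to $\mathcal H^{\otimes q}$. Here $\mathcal H$ is $L^2[0,\Delta]$ if $d=0$, and its mean-zero subspace if $d>0$. Step functions are dense in $\mathcal H$, and the claim follows. ∎

## 3. Positivity of the information: Proof of Theorem 1.3

Suppose that $v^\top J_n(\theta)v=0$ for some $n\ge2$ and $v\ne0$. The function $f=v\cdot b$ is not constant. For $q\ge n-1$, the stationary process $V_t=\Pi_qf(Y_t)$ satisfies $\mathsf DV=0$.

If $d=0$, this says $V=0$. If $d>0$, then $\mathbb E|\mathsf DV(0)|^2$ is the integral of $|\lambda|^{2d}$ against the spectral measure of $V$. So $V$ is constant in time, and $V=0$ by ergodicity. In both cases $f(Y_t)$ lies in the sum of the chaoses of order at most $n-2$. For $n=2$ this contradicts the full support of $Y_0$. Hence $\Theta_2=\Theta$.

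Let $n\ge3$. We show that $A$ is affine. Taking a difference along a Cameron–Martin direction lowers the chaos order by one. Let $g(0)=0$ and $g'\in C_c^\infty(0,1)$. The shift of $W$ by $\int_0^\cdot\mathsf Dg'$ leaves $Y_0$ unchanged and adds $g$ to $B$. Applying $n$ differences to $f(Y_1)$ gives
$$\sum_{j=0}^n(-1)^j\binom njf\big(\Phi_{0,1}(Y_0,B+jg)\big)=0\quad\text{a.s.}$$
The pair $(Y_0,B|_{[0,1]})$ has full support. By continuity, the identity holds for every initial value, every input and every $g\in C_0[0,1]$.

Let $\varphi_t$ be the flow of $\dot x=-A(x)$, and fix $t\in(0,1)$. Consider the input that rises linearly by $x$ on $[1-t-\delta,1-t]$, rises linearly by $y$ on $[1-\delta,1]$, and is otherwise constant. It depends linearly on $(x,y)$. As $\delta\to0$, the value at time $1$ of the solution started from zero tends to $\varphi_t(\varphi_{1-t}(0)+x)+y$.

Thus all $n$th differences of the continuous function $F(x,y)=f(\varphi_t(x)+y)$ vanish, and $F$ is a polynomial in each variable. In particular, $f$ is a polynomial of some degree $p\ge1$. Taking $p-1$ differences in $y$ shows that $\varphi_t$ is a polynomial. By (2.1) it grows at most linearly, so it is affine. Hence $A(x)=\lim_{t\to0}(x-\varphi_t(x))/t$ is affine.

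Conversely, if $A$ is affine, then $A(Y_0)$ lies in the chaoses of order at most one. Therefore $\theta^\top J_3(\theta)\theta=0$, while $\theta\ne0$. ∎

## 4. The asymptotic normality

Fix a frame and let $N=\lfloor T/\Delta\rfloor$ and $\phi^j=\mathsf D^*e^j$. For $j\le N$, define the statistics
$$Z_j(\vartheta)=\int_0^T\phi^j(t)\big(dX_t+\vartheta\cdot b(X_t)dt\big),\qquad M_j=\int e^j(t)U_t^\top dt.$$
The first integral exists pathwise, by integration by parts, because $X$ is Hölder of order greater than $d$. If $\theta$ is the true parameter, (F2) gives
$$Z_j(\vartheta)=Z_j+M_j(\vartheta-\theta),\qquad Z_j=\int_0^\infty\phi^j\,dG.\tag{4.1}$$

**Lemma 4.1.** *Let $E_{ij}=\mathbb E[Z_iZ_j^\top]-\delta_{ij}\mathrm{Id}$. Then*
$$|E_{ij}|\le C(ij)^{-\kappa},\tag{4.2}$$
*with $\kappa=\alpha$ on $\mathcal G_L$ and $\kappa=\frac12$ on $\mathcal G_L^{\rm sm}$.*

*Proof.* We have $B(\phi^j\mathbf 1_{[0,\infty)})=W(e^j)-R_j$, where $R_j=B(\phi^j\mathbf 1_{(-\infty,0)})$. The vector $R_j$ is $\mathcal F_0$-measurable, so it is independent of all $W(e^i)$. Thus
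$$E_{ij}=\mathbb E[R_iR_j^\top]+\int_0^\infty\!\!\int_0^\infty\phi^i(t)\phi^j(s)^\top\Psi(t,s)\,dt\,ds.$$
By (F2) and (F3), $\|R_j\|_2\le Cj^{\beta-1-d}=Cj^{-1/2}$. Splitting the integral at $t_j/2$ gives
$$\int_0^\infty|\phi^j(s)|s^{-\alpha}ds\le Cj^{-\alpha};$$
for $j=1$, use the Cauchy–Schwarz inequality. This proves the first claim.

Now let $d>0$ and suppose that $|g(s)|+|sg'(s)|\le s^{-\alpha}$. Since $\int\phi^j=0$,
$$\int_0^\infty\phi^jg=\int_{\mathbb R}\phi^j(s)\big[g(s)\mathbf 1_{s>0}-g(t_{j+1})\big]ds.$$
For $j\ge2$, the region $s<t_j/2$ contributes $O(j^{-\alpha-d})$. On the rest of the support, the bracket is at most $Cj^{-\alpha-1}|s-t_{j+1}|$. This part contributes $O(j^{-\alpha-1}j^{1-d})$. Hence $|\int_0^\infty\phi^jg|\le Cj^{-\alpha-d}$.

Under (1.2), apply this bound in $s$ to $\Psi$ and $t\partial_t\Psi$, and then apply it in $t$. Since $\alpha+d=\frac12$, the second claim follows. ∎

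**Lemma 4.2.** *Assume (4.2). Let $p$ be a linear combination of Hermite polynomials on $\mathbb R^r$ of degree at least $n$, and put $\nu_N=\sum_{j\le N}j^{-n\kappa}$. Then*
$$\Big\|\sum_{j\le N}p(Z_j)\Big\|_2\le C(\sqrt N+\nu_N).$$
*If $n\kappa>\frac12$, then $N^{-1/2}\sum_{j\le N}p(Z_j)\to\mathcal N(0,\mathbb Ep(w)^2)$ in law, uniformly in $G$.*

*Proof.* For indices $j_1,\dots,j_q$ and vectors $x_1,\dots,x_q$,
$$\mathbb E\prod_{a=1}^qe^{x_a\cdot Z_{j_a}-|x_a|^2/2}=\exp\Big(\sum_{a<a'}\delta_{j_aj_{a'}}x_a\cdot x_{a'}+\frac12\sum_{a,a'}x_a^\top E_{j_aj_{a'}}x_{a'}\Big).$$
Comparing coefficients shows that $\mathbb E\prod_ap(Z_{j_a})$ is a polynomial in the entries of the matrices $E_{j_aj_{a'}}$. Its coefficients depend only on $p$ and on the partition of $\{1,\dots,q\}$ given by equality of the indices. Its constant term is the value for independent standard vectors $Z_j$.

If $\{a\}$ is a singleton of the partition, then $x_a$ occurs only in the second sum. By (4.2), the bound on each monomial then contains a factor $j_a^{-n\kappa}$. Hence a partition with $s$ singletons and $s'$ other classes contributes at most $C\nu_N^sN^{s'}$ to the $q$th moment of the sum, where $s+2s'\le q$. The case $q=2$ is the first claim.

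If $n\kappa>\frac12$, then $\nu_N=o(\sqrt N)$, so only partitions into pairs contribute at order $N^{q/2}$. For these, every nonconstant monomial carries a factor $j_a^{-\kappa}$ and contributes $o(N^{q/2})$. All normalized moments therefore converge, uniformly in $G$, to the Gaussian moments. ∎

To obtain uniformity, we now work along an arbitrary sequence $T\to\infty$. The true parameters $\theta_T$ converge to $\theta\in\Theta$, and the noise $G\in\mathcal G_L$ may depend on $T$.

**Lemma 4.3.** *For every polynomial $F$, $N^{-1}\sum_{j\le N}F(Z_j,M_j)\to\mathbb EF(w,M^\theta)$ in $L^2$.*

*Proof.* Let $i,j\le N$ vary along any subsequence so that $i\to\infty$ and $j-i\to\infty$. We claim that the Gaussian families
$$(G_{t_i+\cdot}-G_{t_i},Z_i)\quad\text{and}\quad(G_{t_j+\cdot}-G_{t_j},Z_j)$$
converge jointly in law to two independent copies of $(B,w)$.

By the proof of Lemma 4.1, the contributions of $\Psi$, $R_i$ and $R_j$ to their covariances vanish. The remaining cross-covariances are inner products of fixed $L^2$ functions translated far apart, so they vanish too. Tightness follows from (2.2).

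By Skorokhod's representation and Lemma 2.2, $(Z_i,M_i)$ and $(Z_j,M_j)$ converge in law to independent copies of $(w,M^\theta)$. All their moments are bounded, by (2.3) and (4.2). So the mean of $F(Z_i,M_i)$ tends to $\mathbb EF(w,M^\theta)$, and its covariance with $F(Z_j,M_j)$ tends to zero. Averaging over $i$ and $j$ proves the lemma. ∎

We now construct the estimator. Fix $n\ge2$, a compact set $K\subset\Theta_n$ containing the true parameters, and $\epsilon>0$.

*The preliminary estimator.* Use the frame $\delta^{-1/2}(\mathbf 1_{[0,\delta]},\mathbf 1_{[\delta,2\delta]})^\top$, and let $M_{j,1},M_{j,2}$ be the rows of $M_j$. Define $\tilde\theta_T$ by the linear equation
$$\sum_jM_{j,1}^\top Z_{j,2}(\vartheta)=0.$$
If it has no unique solution in $\Theta$, take a fixed point of $\Theta$. For the rows $M_1^\theta,M_2^\theta$ of $M^\theta$, adaptedness and continuity of the time shift give
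$$\mathbb E[(M_1^\theta)^\top w_2]=0,\qquad\delta^{-1}\mathbb E[(M_1^\theta)^\top M_2^\theta]\to J_1(\theta)\quad(\delta\to0),$$
uniformly on $K$. Fix $\delta$ so small that $\mathbb E[(M_1^\theta)^\top M_2^\theta]$ is invertible on $K$. Then (4.1) and Lemma 4.3 give $\tilde\theta_T\to\theta$ in probability.

*The main estimating equation.* Take a second frame. Let $\mathbf H$ be the vector of orthonormal Hermite polynomials with degrees in $[n,n']$, and put
$$C_\theta=\mathbb E[S^\theta\mathbf H(w)^\top],\qquad V_\theta=C_\theta C_\theta^\top.$$
By Dini's theorem, $J_{n'}\to0$ uniformly on $K$ as $n'\to\infty$. Using Lemma 2.3, choose the frame and $n'$ so that $V_\theta$ is invertible and $|V_\theta^{-1}-J_n(\theta)^{-1}|\le\epsilon$ on $K$. Let $\check\theta_T$ be a solution of
$$C_{\tilde\theta_T}\,\frac1N\sum_{j\le N}\mathbf H(Z_j(\vartheta))=0\tag{4.3}$$
nearest to $\tilde\theta_T$, chosen measurably. Put $\check\theta_T=\tilde\theta_T$ if there is no solution.

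**Proposition 4.4.** *We have*
$$\check\theta_T-\theta_T=-\big(\Delta^{-1/2}V_\theta^{-1}C_\theta+o_P(1)\big)\frac1N\sum_{j\le N}\mathbf H(Z_j).$$

*Proof.* By (4.1), the left side of (4.3) is a polynomial of fixed degree in $\vartheta-\theta_T$. By Lemma 4.3 and the continuity of $C_\theta$, its coefficients converge in probability. The constant term tends to zero. By (2.4), the linear coefficient tends to the invertible matrix $\sqrt\Delta\,V_\theta$.

By the inverse function theorem, with probability tending to one there is exactly one zero in a small fixed ball around $\theta$, and this zero tends to $\theta$. Since $\tilde\theta_T$ is consistent, the zero equals $\check\theta_T$ with probability tending to one. Taylor's formula gives the expansion. ∎

*Proof of Theorem 1.4.* Take $n=m$. Since $m\alpha>\frac12$, Lemma 4.2 and Proposition 4.4 give
$$\sqrt T(\check\theta_T-\theta_T)\xrightarrow{law}\mathcal N(0,V_\theta^{-1}).$$
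The sequence was arbitrary, so the convergence is uniform on $K\times\mathcal G_L$.

Exhaust $\Theta_m$ by compact sets $K_i$, each contained in the interior of the next. Choose $\epsilon_i$ so small that the corresponding limit law is within $1/i$ of $\mathcal N(0,J_m^{-1})$ on $K_i$. Then choose $T_i\uparrow\infty$ such that, for $T\ge T_i$, the law of the normalized error is within $2/i$ of $\mathcal N(0,J_m^{-1})$ on $K_i\times\mathcal G_i$. Define $\hat\theta_T$ to be the $i$th estimator when $T_i\le T<T_{i+1}$. ∎

## 5. The minimax lower bound

Fix $\theta\in\Theta_m$ and $\epsilon>0$. Take the frame of Lemma 2.3 for $K=\{\theta\}$, and write $S=S^\theta$. In this section $N=\lceil T/\Delta\rceil$. We allow observation up to time $T'=N\Delta$, which can only lower the risk.

Let $H_i$ be the orthonormal Hermite polynomials on $\mathbb R^r$ of degrees $q_i\in[1,m-1]$. Let $\Sigma$ be the covariance of the residual of $S$ after projection on the variables $H_i(w)$. By the choice of the frame,
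$$J_m(\theta)\le\Sigma\le J_m(\theta)+\epsilon^2\mathrm{Id}.\tag{5.1}$$

We first define a prior on the noise. Fix an integer $n_0>1/\alpha$. Let $\mu$ be a finitely supported probability on $\mathbb R^r$ whose moments up to order $n_0+m$ equal those of the standard Gaussian law $\gamma$. A product Gauss–Hermite quadrature has this property. For $v_1,\dots,v_N\in\operatorname{supp}\mu$, put
$$z_v=\sum_{j\le N}v_j\cdot\mathsf Ie^j.$$
Then $|z_v|\le C_1$ for a constant independent of $N$ and $v$. This is clear if $d=0$. If $d>0$, the condition $\int e=0$ gives $|\mathsf Ie(t)|\le C(1+|t|)^{d-2}$, which is summable over the blocks.

Let $\xi$ be a standard normal variable independent of $W$, and define
$$G_t^v=B_t+\varepsilon_T\,\xi\int_0^{t\wedge T'}z_v(s)\,ds,\qquad\varepsilon_T=C_1^{-1}\sqrt L\,(T')^{-\alpha}.$$
For each fixed $v$, this process is centered Gaussian, with $\Psi(t,s)=\varepsilon_T^2z_v(t)z_v(s)\mathbf 1_{t,s\le T'}$. Hence $G^v\in\mathcal G_L$.

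Fix $\rho>0$. For $|\eta|\le\rho$, draw the $v_j$ independently of each other and of $(W,\xi)$ from
$$\mu_\eta=\Big(1+N^{-1/2}\sum_i\eta_i\varepsilon_T^{-q_i}H_i\Big)\mu.\tag{5.2}$$
For large $T$, the coefficients of the $H_i$ are at most
$$C\rho L^{-(m-1)/2}T^{(m-1)\alpha-1/2},$$
with $C$ independent of $L$. If $\frac1{2\alpha}$ is not an integer, the exponent of $T$ is negative. Then $\mu_\eta$ is a probability for every $L>0$ and large $T$. Otherwise the exponent is zero, and we take $L$ large enough, depending on $\rho$ and the frame.

We now condition on $\xi\ne0$, and put $a=\varepsilon_T\xi$ and $\sigma=\sqrt{1+a^2}$. By (F1), $G^v$ on $[0,T']$ is obtained from
$$W^v=W+a\sum_j\int_0^\cdot v_j\cdot e^j$$
in the same way as $B$ is obtained from $W$. Let $Q$ be the law that $W^v$ would have if the $v_j$ were independent with law $\gamma$. For a path $\omega$, write $y_j=\int e^jd\omega$ and
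$$F_\eta(\omega)=\prod_{j\le N}\big(1+N^{-1/2}P_T(y_j/\sigma)\big),\qquad P_T=\sum_i\eta_i(\xi/\sigma)^{q_i}H_i.$$

**Lemma 5.1.** *Under (5.2), the total variation distance between the law of $W^v$ and the signed measure $F_\eta Q$ tends to zero.*

*Proof.* The coordinates $y_j=W(e^j)+av_j$ are independent. The rest of the path is independent of them, and its law does not involve $v$. So it suffices to compare the laws of the $y_j$.

Let $\gamma_\eta$ be the signed measure (5.2) with $\gamma$ in place of $\mu$. It has the same moments as $\mu_\eta$ up to order $n_0$, and the absolute moments of both are bounded. Expand the standard Gaussian density at $y-av$ in powers of $a$ up to order $n_0-1$. The remainder has $L^1(dy)$ norm at most $C|av|^{n_0}$. Replacing $\mu_\eta$ by $\gamma_\eta$ thus changes the law of $y_j$ by $O(|a|^{n_0})=o(1/N)$. It changes the product of these laws by $o(1)$.

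When $v_j$ has law $\gamma$, Mehler's formula gives
$$\mathbb E[H_i(v_j)\mid y_j]=(a/\sigma)^{q_i}H_i(y_j/\sigma).$$
So $\gamma_\eta$ gives $y_j$ the signed density $1+N^{-1/2}P_T(y_j/\sigma)$ with respect to $\mathcal N(0,\sigma^2\mathrm{Id})$. ∎

Next we move the parameter to $\theta+h/\sqrt T$. For a two-sided path $\omega$, let $X(\omega)$ solve (1.1) with parameter $\theta$ and noise $B(\omega)$. Let $U$ and $M_j$ be the associated statistics, and put
$$\Lambda_h\omega=\omega+T^{-1/2}\int_0^\cdot h\cdot U_t(\omega)\,dt.$$
By (F1), $X(\omega)$ also solves (1.1) with parameter $\theta+h/\sqrt T$ and noise $B(\Lambda_h\omega)$. Solving that equation inverts $\Lambda_h$, and both maps are non-anticipating.

The observed path is therefore $X(\omega)$ with $\omega=\Lambda_h^{-1}W^v$. Let $\mathbb P_\zeta$ be the law of this $\omega$ on $(-\infty,T']$ given $\xi$, where $\zeta=(h,\eta)$ and $|\zeta|\le\rho$.

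**Proposition 5.2.** *There are functions $\mathcal L_T(\zeta)$ such that $\|\mathbb P_\zeta-\mathcal L_T(\zeta)Q\|_{TV}\to0$ and, under $Q$,*
$$\mathcal L_T(\zeta)=\exp\big(\zeta\cdot\Xi_T-\tfrac12\zeta^\top\mathcal J_\xi\zeta\big)+o_P(1),\qquad\Xi_T\xrightarrow{law}\mathcal N(0,\mathcal J_\xi).$$
*Here $\mathcal J_\xi$ is the covariance of the vector $\big(-S,(\xi^{q_i}H_i(w))_i\big)$.*

*Proof.* **The likelihood.** For $s<t$ in the same block $[t_j,t_{j+1}]$, put
$$\mathsf k(t,s)=a^2e^j(t)^\top\Big(\mathrm{Id}+a^2\int_0^te^j(e^j)^\top\Big)^{-1}e^j(s),$$
and put $\mathsf k=0$ elsewhere. Under $Q$, Gaussian regression shows that $g_t=\int\mathsf k(t,s)d\omega_s$ is the conditional mean of $av_j\cdot e^j(t)$ given the past of $\omega$.

Hence the innovation $\bar W=\omega-\int_0^\cdot g$ is a two-sided Brownian motion. It generates the same filtration as $\omega$, because $\int_0^te^jd\omega$ solves a linear equation driven by $\bar W$.

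The map $\Lambda_h$ adds $T^{-1/2}\int_0^\cdot h\cdot\bar U$ to $\bar W$, where
$$\bar U_t=U_t-\int\mathsf k(t,s)U_s\,ds.$$
By Hölder continuity of the paths, $\int_0^{T'}|\bar U|^2<\infty$ a.s., both under $Q$ and under its image by $\Lambda_h^{-1}$. Under this condition the two laws are equivalent, with the Girsanov density [13, Theorem 7.7]. We apply that theorem conditionally on the path before time zero. By Lemma 5.1, the first claim holds with
$$\mathcal L_T=\exp\Big(-\frac1{\sqrt T}\int_0^{T'}\!h\cdot\bar U\,d\bar W-\frac1{2T}\int_0^{T'}\!(h\cdot\bar U)^2dt\Big)\prod_{j\le N}\Big(1+\frac1{\sqrt N}P_T\Big(\frac{y_j+M_jh/\sqrt T}\sigma\Big)\Big).\tag{5.3}$$

**Approximation by stationary variables.** Under $Q$, the process $g$ is centered Gaussian and independent between blocks, with $\|g_t\|_2\le C|a|$. Hence
$$\|\mathsf Ig(t)\|_2^2\le Ca^2\sum_{j\ge1}j^{2d-2}\le Ca^2.$$
The noise $B(\omega)=B(\bar W)+\int_0^\cdot\mathsf Ig$ therefore satisfies (2.2), and Lemma 2.2 applies to it.

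Let $u$ be the stationary process built from $\bar W$. Let $w_j,S_j,M_j^*$ be the corresponding copies of $w,S,M^\theta$ on the $j$th block. Lemma 2.2, (2.3) and $|\mathsf k|\le Ca^2$ give
$$\frac1T\int_0^{T'}\mathbb E|\bar U_t-u_t|^2dt\to0,\qquad\frac1N\sum_j\mathbb E|M_j-M_j^*|^2\to0.\tag{5.4}$$
The pairs $(y_j/\sigma,w_j)$ are i.i.d., have standard Gaussian marginals, and satisfy $\|y_j/\sigma-w_j\|_p\le C|a|$. With $P=\sum_i\eta_i\xi^{q_i}H_i$, a variance computation gives
$$N^{-1/2}\sum_j\big[P_T(y_j/\sigma)-P(w_j)\big]\to0\quad\text{in }L^2.\tag{5.5}$$

**The expansion.** By (5.4), Itô's isometry and the ergodic theorem, the exponent in (5.3) equals
$$-N^{-1/2}\sum_jh\cdot S_j-\tfrac12\mathbb E(h\cdot S)^2+o_P(1).$$
All moments of $y_j$ and $M_j$ are bounded. So the factors of the product in (5.3) tend to one in probability, uniformly in $j$. By Taylor's formula, (5.4) and (5.5), the logarithm of the product is
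$$\frac1{\sqrt N}\sum_jP(w_j)+\frac1{\sqrt{NT}}\sum_j\nabla P(w_j)M_j^*h-\frac1{2N}\sum_jP(w_j)^2+o_P(1).$$
By the ergodic theorem and (2.4), the middle term tends to $\mathbb E[P(w)\,h\cdot S]$. Altogether,
$$\log\mathcal L_T=\frac1{\sqrt N}\sum_j\big(P(w_j)-h\cdot S_j\big)-\frac12\mathbb E\big(P(w)-h\cdot S\big)^2+o_P(1).$$
The vectors $\big(-S_j,(\xi^{q_i}H_i(w_j))_i\big)$ are stationary ergodic square-integrable martingale differences. Their normalized sum $\Xi_T$ satisfies the central limit theorem. ∎

*Proof of Theorem 1.5.* The upper bound follows from Theorem 1.4 and the continuity of $J_m$.

For the lower bound, draw $\zeta=(h,\eta)$ from the uniform law $\lambda_\rho$ on the ball of radius $\rho$, and then draw $v$ from (5.2). This is a prior on the admissible pairs $(\theta+h/\sqrt T,G^v)$. Revealing $\xi$ and $\omega$ can only lower its Bayes risk. Given $\xi\ne0$, Proposition 5.2 bounds that risk from below by
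$$\mathbb E_Q\inf_x\int\ell(x-h)\,\mathcal L_T^+(\zeta)\,\lambda_\rho(d\zeta)-o(1).$$

Let $\mathcal E_T(\zeta)$ be the exponential in Proposition 5.2. Its supremum over $|\zeta|\le\rho$ is tight. By bounded convergence, $\int(\mathcal E_T-\mathcal L_T^+)^+d\lambda_\rho\to0$ in probability. Moreover, $\inf_x\int\ell(x-h)\mathcal E_T\,d\lambda_\rho$ is a continuous function of $\Xi_T$. By Fatou's lemma, the lower limit of the risk is at least $r(\rho,\xi)$, the Bayes risk for $h$ under $\lambda_\rho$ in the Gaussian experiment $\mathcal N(\zeta,\mathcal J_\xi^{-1})$.

By (5.1), $\mathcal J_\xi$ is invertible. The $h$-block of its inverse is $\Sigma^{-1}$ for every $\xi\ne0$. As $\rho\to\infty$, the posterior in the Gaussian experiment approaches a normal law with covariance $\mathcal J_\xi^{-1}$, in total variation and in probability. Anderson's lemma then gives
$$r(\rho,\xi)\to\mathbb E\,\ell(\mathcal N(0,\Sigma^{-1})).$$
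Integrate over $\xi$ using Fatou's lemma, and let $\epsilon\to0$ in (5.1). If $\frac1{2\alpha}$ is not an integer, every $L>0$ was allowed. If it is an integer, $L$ was chosen depending on $\epsilon$ and $\rho$, and we obtain the bound for $\sup_L\mathcal R(\theta,L)$. ∎

**Remark 5.3.** When $\frac1{2\alpha}$ is an integer, we do not determine $\mathcal R(\theta,L)$ for a fixed finite $L$.

*Proof of Theorem 1.6.* The stationary OU process has spectral density $|\lambda|^{-2d}/(2\pi(\theta^2+\lambda^2))$. Hence $J_2=1/(2\theta)$, and (i) follows from Theorems 1.4 and 1.5.

For the upper bound in (ii), take $n=2$ in Proposition 4.4 and Lemma 4.2. The error is $O_P(T^{-1/2}+T^{2\beta-2})$.

For the converse, let $X$ solve (1.1) with $(\theta,B)$. Put $\delta=cT^{2\beta-2}$ and
$$G_t=B_t+\delta\int_0^{t\wedge T}X_s\,ds.$$
On $[0,T]$, the same path $X$ solves (1.1) with $(\theta+\delta,G)$. The process $G$ is centered Gaussian, with
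$$\Psi(t,s)=\delta\chi(t,s)\mathbf 1_{s\le T}+\delta\chi(s,t)\mathbf 1_{t\le T}+\delta^2\mathbb E[X_tX_s]\mathbf 1_{s,t\le T}.$$
Here, for a constant $C_\beta$,
$$\chi(t,s)=\partial_t\mathbb E[B_tX_s]=C_\beta\int_0^se^{-\theta(s-y)}|t-y|^{2\beta-2}dy.$$
The function $\chi$ is bounded, and $\chi(t,s)\le Ct^{2\beta-2}$ when $t>2s$. Treating $t\vee s\le2T$ and $t\vee s>2T$ separately gives $|\Psi(t,s)|\le Cc(ts)^{\beta-1}$ for $c\le1$. So $G\in\mathcal G_L$ when $c$ is small. ∎

*Proof of Theorem 1.7.* On $\mathcal G_L^{\rm sm}$, (4.2) holds with $\kappa=\frac12$. The proof of Theorem 1.4 therefore applies with $n=2$, and $J_2=J_1$.

For the lower bound, take $G=B$, which belongs to $\mathcal G_L^{\rm sm}$. The proof of Proposition 5.2, with $a=0$ and without $\eta$, gives the same expansion with information $J_1(\theta)$. The Bayes argument in the proof of Theorem 1.5 completes the proof. ∎

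## References

[1] S. Bonhomme, K. Jochmans, M. Weidner, A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models, arXiv:2412.10304.

[2] P. Breuer, P. Major, Central limit theorems for non-linear functionals of Gaussian fields, *J. Multivariate Anal.* 13 (1983).

[3] T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Ann. Statist.* 39 (2011).

[4] Y. Chen, Y. Li, The properties of fractional Gaussian process and their applications, arXiv:2309.10415.

[5] Y. Chen, H. Zhou, Parameter estimation for an Ornstein–Uhlenbeck process driven by a general Gaussian noise, arXiv:2002.09641.

[6] S. Douissi, K. Es-Sebaiy, F. Viens, Berry–Esséen bounds for parameter estimation of general Gaussian processes, arXiv:1706.02420.

[7] J. C. Escanciano, J. R. Terschuur, The statistical cost of second-order orthogonality, arXiv:2611.25702.

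[8] F. Flandoli, B. Gess, M. Scheutzow, Synchronization by noise for order-preserving random dynamical systems, *Ann. Probab.* 45 (2017).

[9] M. Hairer, Ergodicity of stochastic differential equations driven by fractional Brownian motion, *Ann. Probab.* 33 (2005).

[10] Y. Hu, D. Nualart, Parameter estimation for fractional Ornstein–Uhlenbeck processes, *Statist. Probab. Lett.* 80 (2010).

[11] M. Kleptsyna, A. Le Breton, Statistical analysis of the fractional Ornstein–Uhlenbeck type process, *Stat. Inference Stoch. Process.* 5 (2002).

[12] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields* 113 (1999).

[13] R. Liptser, A. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[14] Y. Liu, E. Nualart, S. Tindel, LAN property for stochastic differential equations with additive fractional noise and continuous time observation, arXiv:1509.00003.

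[15] L. Mackey, V. Syrgkanis, I. Zadik, Orthogonal machine learning: power and limitations, *Proc. ICML* (2018).

[16] F. Panloup, S. Tindel, M. Varvenne, A general drift estimation procedure for stochastic differential equations with additive fractional noise, arXiv:1903.10769.

[17] V. Pipiras, M. Taqqu, Integration questions related to fractional Brownian motion, *Probab. Theory Related Fields* 118 (2000).

[18] S. Samko, A. Kilbas, O. Marichev, *Fractional Integrals and Derivatives*, Gordon and Breach, 1993.

[19] R. Waterman, B. Lindsay, Projected score methods for approximating conditional scores, *Biometrika* 83 (1996).
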